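# The efficiency bound for generalized full matching and a near-optimal algorithm that attains it

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized full matching divides a sample with $k$ treatment conditions into groups of similar units. Its known guarantees concern distances. We determine how precise the resulting estimator can be when the units are independent and identically distributed, the outcomes are bounded, and the covariates lie in an arbitrary separable metric space.

Fix a finite list of group compositions. Matchings with vanishing distances that follow the list for all but a vanishing share of the units exist exactly when the propensity vector lies almost surely in a certain polytope. We find their smallest asymptotic variance. A polynomial-time algorithm attains this bound, given the outcome variances up to scale if $k\ge3$ and without them if $k=2$. Its largest within-group distance never exceeds four times the optimum. Its estimator is consistent under positivity alone, which is false for optimal full matching. Inside the polytope, it is root-$n$ normal when the outcome variances are bounded away from zero and the regressions are linear in a chosen bounded feature map of any dimension.

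Finally, we find the variance lost by limiting groups to $s$ units. Under overlap, positive variances and a density condition on the propensity vector, the loss has order $s^{-3}$ for two conditions, $s^{-3}\log s$ for three, and $s^{-2k/(k-1)}$ for more.

## 1 Introduction

### 1.1 Extrapolating an experiment by matching

Sävje, Higgins & Sekhon (2021) ask what turnout in the 2006 Michigan primary would have been had the mailings of Gerber, Green & Larimer (2008) gone to every registered voter. Their data have six conditions and nearly seven million units. Selection into the experiment depended on addresses in a way that is hard to model.

They respond with generalized full matching. The investigator chooses a metric and states how many units of each condition a group must contain. A fast algorithm then partitions the sample, and its largest within-group distance is at most four times the smallest possible.

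The guarantee is about distances, but the question is about turnout. This leaves three things unsettled. Is matching consistent when nothing is known about the form of the selection? How much precision is lost by using small groups? Must close matches be paid for with worse balance on chosen moments, as that paper suggests?

### 1.2 Methodological contribution

We answer these questions for independent and identically distributed units with bounded outcomes. The covariates may lie in any separable metric space, and the propensity scores need not be continuous.

The main result is an exact efficiency bound for every finite list of permitted group compositions (Theorems 4 and 9). It applies to matchings whose distances vanish on average and that follow the list for all but a vanishing share of the units. One algorithm attains the bound for any specified variance criterion while keeping the factor-four guarantee. Whenever the list can be followed, the algorithm also balances any bounded feature map to order $o_p(n^{-1/2})$. Thus, to first order, near-optimal bottleneck distance, moment balance and minimal variance are compatible.

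The same algorithm is consistent whenever all propensity scores are positive (Theorem 7). Optimal full matching lacks this property, even in a randomized experiment (Proposition 8).

We then evaluate the bound for groups of at most $s$ units (Theorem 11). This is a problem of Diophantine approximation, and its answer changes form at three conditions.

## 2 Efficiency of generalized full matchings

### 2.1 Background

The units $\mathbf U=\{1,\dots,n\}$ carry independent copies $(X_i,W_i,Y_i)$ of $(X,W,Y)$. The covariate $X$ lies in a separable metric space $(\mathcal X,\mathrm d)$, the condition $W$ lies in $\{1,\dots,k\}$ with $k\ge2$, and $Y$ is bounded. Let $\mathbf w_x=\{i:W_i=x\}$.

The propensity vector $e(z)$ has entries $e_x(z)=\Pr(W=x\mid X=z)$. Let $\mu_x(z)$ and $\sigma_x^2(z)$ be the mean and variance of $Y$ given $X=z$ and $W=x$. The targets are
$$\theta_x=\frac1n\sum_{i}\mu_x(X_i).$$
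Under selection on observables and positivity, $\theta_x$ is the expected mean outcome had all units received condition $x$.

Fix constraints $\mathcal C=(c_1,\dots,c_k,t)$ with every $c_x\ge1$. A set of units is *admissible* if it has at least $c_x$ units of each condition $x$ and at least $t$ in total. A *matching* $\mathbf M$ is a partition of $\mathbf U$ into admissible groups. It may depend on covariates, conditions and independent randomness, but not on outcomes. Its largest within-group distance is $L^{Max}(\mathbf M)$. If $\mathbf U$ itself is inadmissible, we set $\mathbf M=\{\mathbf U\}$.

A unit $i$ in group $\mathbf m$ has weight $\omega_i=|\mathbf m|/|\mathbf m\cap\mathbf w_{W_i}|$. The usual estimator averages the within-group means in proportion to group size:
$$\hat\theta_x=\frac1n\sum_{i\in\mathbf w_x}\omega_iY_i .$$

A *profile* is a vector $v=(v_1,\dots,v_k)$ of bounded, non-negative, measurable functions on $\mathcal X$. Define
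$$V_v(\mathbf M)=\frac1n\sum_i v_{W_i}(X_i)\,\omega_i^2 .$$
If $v_x=\alpha_x^2\sigma_x^2$, then $V_v(\mathbf M)/n$ is the variance of $\sum_x\alpha_x\hat\theta_x$ given the covariates, the conditions and the matching. A lower bound on $V_v$ is therefore also a lower bound on mean squared error.

### 2.2 Designs

The *composition* of a group is the vector $a\in\mathbb Z^k$ of its counts in the $k$ conditions. Its size is $|a|=\sum_xa_x$, and its *share vector* is $p^a=a/|a|$.

**Definition 1.** A *design* $\mathcal S$ is a finite, non-empty set of compositions satisfying $\mathcal C$. The convex hull of its share vectors is $H(\mathcal S)$. The design containing all such compositions of size at most $s$ is $\mathcal S_s$.

Pair matching, matching with a bounded and variable number of controls, and the restricted full matching of Hansen (2004) all correspond to designs.

**Definition 2.** A sequence of random partitions $\mathbf M$ is *local* if
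$$\frac1n\sum_{\mathbf m\in\mathbf M}\frac1{|\mathbf m|}\sum_{i,j\in\mathbf m}\min\{\mathrm d(X_i,X_j),1\}\to_p0 .$$
It *follows* $\mathcal S$ if $o_p(n)$ units are in groups with compositions outside $\mathcal S$.

### 2.3 The efficiency bound

Near a point $z$, the groups must jointly use up the conditions in proportions $e(z)$. A group with share vector $p$ contributes $\Phi_v(z,p)=\sum_xv_x(z)/p_x$ per unit to the variance. This suggests looking for the cheapest mixture of permitted groups.

**Definition 3.** For $e(z)\in H(\mathcal S)$, let
$$\Lambda_v(z)=\min\Big\{\sum_{a\in\mathcal S}\lambda_a\Phi_v(z,p^a)\;:\;\lambda\ge0,\ \sum_{a\in\mathcal S}\lambda_ap^a=e(z)\Big\}.\tag{1}$$
The *efficiency bound* of the design is $V_v^{\mathcal S}=\mathrm E\,\Lambda_v(X)$.

**Theorem 4.** *If $\Pr\{e(X)\in H(\mathcal S)\}<1$, no local sequence of matchings follows $\mathcal S$. Otherwise, every local sequence that follows $\mathcal S$ satisfies*
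$$V_v(\mathbf M)\ge V_v^{\mathcal S}-o_p(1)\quad\text{for every profile }v.$$

By convexity, $V_v^{\mathcal S}$ is at least
$$V_v^*=\mathrm E\sum_x\frac{v_x(X)}{e_x(X)} .$$
This is the semiparametric bound of Hahn (1998) and Cattaneo (2010) without the term for sampling the covariates, which our targets condition on.

## 3 An algorithm that attains the bound

### 3.1 Matching objective

The investigator supplies a design $\mathcal S$, a profile $v$ with values in $[0,1]$, and a measurable feature map $\varphi$ from $\mathcal X$ to the unit ball of a separable Hilbert space. The features may be bounded moments, category indicators or the features of a bounded kernel. They need have no relation to the metric. Write $\varphi_i=\varphi(X_i)$, and measure imbalance by
$$B(\mathbf M)=n\sum_{x}\Big\|\frac1n\sum_{i\in\mathbf w_x}\omega_i\varphi_i-\frac1n\sum_{i}\varphi_i\Big\|^2 .$$
With this scaling, unadjusted treatment groups in a randomized experiment have imbalance of order one. The algorithm seeks a small $V_v+B$ while keeping $L^{Max}$ near its minimum.

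### 3.2 Preliminaries

Set $\ell=\lceil\log^2n\rceil$ and $\kappa=1/\lceil(\log n)^{1/24}\rceil$.

A few groups will come from a larger design $\mathcal T=\mathcal S_{s'}$. Take the smallest $s'$ such that $\mathcal T$ contains $\mathcal S$, generates the group $\mathbb Z^k$, and has $H(\mathcal S)$ in the interior of $H(\mathcal T)$ relative to the simplex. Every large $s'$ has these properties.

Let $A$ be the matrix whose columns are the members of $\mathcal T$. Fix an integer right inverse $A^-$ and a basis $\nu_1,\nu_2,\dots$ of the integer kernel of $A$. Put $C_0=s'\sum_j\|\nu_j\|_\infty$.

**Definition 5.** Let $P$ be an admissible set with composition $N$. A *plan* for $P$ consists of real numbers $\pi_{ia}$ and $g_a$, for $i\in P$ and $a\in\mathcal T$, such that
$$\sum_a\pi_{ia}=1,\qquad\sum_{i\in P\cap\mathbf w_x}\pi_{ia}=a_xg_a,\tag{2}$$
$$\pi_{ia}\ge C_0/N_{W_i}\ \text{ for all }a,\qquad\pi_{ia}\le\kappa\ \text{ for }a\notin\mathcal S.\tag{3}$$
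The planned weights and planned squared weights are
$$\bar\omega_i=\sum_a\pi_{ia}/p^a_{W_i},\qquad q_i=\sum_a\pi_{ia}/(p^a_{W_i})^2 .$$
A set without a plan is *rigid*. For such a set, $\bar\omega_i=|P|/N_{W_i}$ and $q_i=\bar\omega_i^2$.

Read $\pi_{ia}$ as the probability that unit $i$ joins a group of composition $a$, and $g_a$ as the number of such groups. Equation (2) gives $Ag=N$. In every set, rigid or not, the planned weights of each condition present sum to $|P|$.

### 3.3 The algorithm

Balls are subsets of $\mathbf U$ centered at units, and they are closed unless stated otherwise. Ties are broken by index.

1. Let $r_i$ be the smallest radius at which the ball around $i$ is admissible, and let $R=\max_ir_i$. Let $\delta_i$ be the smallest radius at which that ball has at least $\ell$ units. Set $\rho_i=\max\{r_i,\min(R,\delta_i)\}$.

2. Visit the units in increasing order of $\rho_i$. Make $i$ a *seed* if no earlier seed is within distance $2\rho_i$. Then assign every unit to its nearest seed. The resulting sets are *cells*.

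3. Cut each cell with at least $2\ell$ units, in index order, into runs of $\ell$ units, adding the remainder to the last run. If any run is inadmissible, leave that cell uncut. The resulting sets are *parts*.

4. Choose plans for all non-rigid parts so as to minimize
$$J=\frac1n\sum_iv_{W_i}(X_i)\,q_i+\frac1n\sum_x\Big\|\sum_{i\in\mathbf w_x}\bar\omega_i\varphi_i-\sum_i\varphi_i\Big\|^2 .$$

5. In each non-rigid part, write $g=A^-N+\sum_jt_j\nu_j$, and set
$$g'=A^-N+\sum_j\lfloor t_j\rfloor\nu_j,\qquad\pi'_{ia}=\pi_{ia}+a_{W_i}(g'_a-g_a)/N_{W_i}.$$

6. Independently for each such part and each condition, round $\pi'$ to an assignment of units to compositions by dependent rounding (Section S1). Within the part, divide the units assigned to $a$ into $g'_a$ groups of composition $a$. Each rigid part forms one group.

Call the result $\mathbf M_{alg}$.

### 3.4 Properties

#### 3.4.1 Optimality and complexity

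**Theorem 6.** *On every input for which $\mathbf U$ is admissible, $\mathbf M_{alg}$ is a matching and*
$$L^{Max}(\mathbf M_{alg})\le4\min_{\mathbf M}L^{Max}(\mathbf M).$$
*The minimum is over all matchings satisfying $\mathcal C$. Given rational distances, profile values and inner products $\langle\varphi_i,\varphi_j\rangle$, the algorithm runs in randomized polynomial time.*

#### 3.4.2 Consistency

**Theorem 7.** *Suppose $e_x(X)>0$ almost surely for all $x$. For every choice of $\mathcal S$, $v$ and $\varphi$, the sequence $\mathbf M_{alg}$ is local and $\hat\theta_x-\theta_x\to_p0$ for all $x$.*

The radius $R$ is set by the worst-placed unit, so a ball of that radius usually holds many units. There are therefore few seeds, and the cells cannot adapt much to the realized conditions. This prevents a few units from collecting much of the weight. Minimizing distances offers no such protection.

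**Proposition 8.** *There is a distribution on a compact metric space, with $k=2$, binary $Y$ and $e_1\equiv1/5$, under which $\hat\theta_1$ is inconsistent for the full matching (Rosenbaum, 1991) that minimizes the sum of treated–control distances.*

#### 3.4.3 Efficiency

**Theorem 9.** *Suppose $e(X)\in H(\mathcal S)$ almost surely. Then $\mathbf M_{alg}$ is local, follows $\mathcal S$, and satisfies*
$$V_v(\mathbf M_{alg})\to_pV_v^{\mathcal S},\qquad B(\mathbf M_{alg})\to_p0 .$$
*Moreover, $\mathrm E\,B(\mathbf M_{alg})\le C$ for all $n$, where $C$ depends only on $\mathcal C$ and $\mathcal S$.*

Both parts of Theorem 4 are thus sharp. The last inequality holds uniformly over metrics and features, so it allows their dimensions to grow at any speed.

The proof uses the true propensities to exhibit one good feasible point in Step 4. That point has nearly optimal variance, and its imbalance has mean exactly zero in every large part fixed in advance. The algorithm does at least as well without knowing the propensities. The actual parts depend on the conditions through $R$, and a stability argument shows that this dependence is harmless.

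**Corollary 10.** *Suppose $e(X)\in H(\mathcal S)$ almost surely.*

*(a) If the algorithm uses $v\equiv1$, then for every profile $u$,*
$$V_u(\mathbf M_{alg})\le V_u^*+\|u\|_\infty\,(V_1^{\mathcal S}-V_1^*)+o_p(1).$$
*If also $k=2$, then $V_u(\mathbf M_{alg})\to_pV_u^{\mathcal S}$ for every $u$.*

*(b) Suppose each $\mu_x$ equals a constant plus $\langle\beta_x,\varphi\rangle$ for some vector $\beta_x$, and each $\sigma_x^2$ is bounded away from zero. For $\alpha\ne0$ and $u_x=\alpha_x^2\sigma_x^2$,*
$$\sqrt{n/V_u(\mathbf M_{alg})}\ \sum_x\alpha_x(\hat\theta_x-\theta_x)\Rightarrow\mathcal N(0,1).$$
*If every $c_x\ge2$, then $V_u(\mathbf M_{alg})$ may be replaced by*
$$\hat V=\frac1n\sum_{\mathbf m}\sum_x\frac{\alpha_x^2\,|\mathbf m|^2S^2_{\mathbf mx}}{|\mathbf m\cap\mathbf w_x|},$$
*where $S^2_{\mathbf mx}$ is the sample variance of the outcomes in $\mathbf m\cap\mathbf w_x$.*

With two conditions, one matching is therefore optimal for all outcomes. With three, this can be impossible. Take $e\equiv(1/3,1/3,1/3)$ and
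$$\mathcal S=\{(2,1,3),(2,3,1),(1,2,3),(3,2,1)\}.$$
The bounds for the profiles $(1,0,0)$ and $(0,1,0)$ both equal $3$, but the bound for their sum exceeds $6$.

## 4 The cost of small groups

Groups of at most $s$ units can only have shares with denominator at most $s$. For a mixture $\lambda$ with mean $e=e(z)$,
$$\sum_a\lambda_a\Phi_v(z,p^a)-\Phi_v(z,e)=\sum_a\lambda_a\sum_x\frac{v_x(z)(p^a_x-e_x)^2}{p^a_x\,e_x^2}.\tag{4}$$
The loss is thus governed by how tightly these rational points surround the propensity vector.

**Theorem 11.** *Suppose every $e_x(X)$ is bounded away from zero. Then $V_v^{\mathcal S_s}-V_v^*=O(s^{-2})$ as $s\to\infty$. Suppose further that every $v_x$ is bounded away from zero, and that $e(X)$ has a bounded density on the simplex that is bounded away from zero on some ball. Then*
$$V_v^{\mathcal S_s}-V_v^*\asymp\begin{cases}s^{-3},&k=2,\\ s^{-3}\log s,&k=3,\\ s^{-2k/(k-1)},&k\ge4.\end{cases}$$

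With two conditions, most of the loss comes from the wide gaps beside simple fractions such as $1/2$. With four or more, it comes from typical propensity vectors. With three, gaps at every intermediate scale contribute equally.

For comparison, matching with replacement to $M$ neighbors on a scalar covariate loses order $1/M$ (Abadie & Imbens, 2006).

The loss can be slight even for small $s$. Take $\mathcal C=(1,1,2)$, $s=5$ and propensities in $[1/5,4/5]$. Adjacent shares $p<p'$ have $p'/p\le4/3$. Mixing them inflates the variance by a factor of at most $(p+p')^2/(4pp')\le49/48$.

## 5 Concluding remarks

Ming & Rosenbaum (2000) and Hansen (2004) study how group structure affects bias and precision with two conditions. Sävje (2022) shows that pair matching is generally inconsistent when some propensities exceed one half. The first part of Theorem 4 expresses the same kind of shortage for an arbitrary design.

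Earlier efficiency results for matching concern Euclidean covariates. Lin, Ding & Han (2023) use a diverging number of neighbors and a regression correction. Wang & Zubizarreta (2023) obtain efficiency without a correction, assuming smooth propensities and a feasible integer program, and they do not control distances. Jin (2026) shows that optimal pair matching with quadratic cost has negligible imbalance in up to three dimensions and can fail beyond that.

Several of our tools come from elsewhere. The objective in Step 4 is that of kernel balancing (Wong & Chan, 2018; Hirshberg, Maleki & Zubizarreta, 2019; Kallus, 2020). The seed rule follows Mettu & Plaxton (2003), and the lower bound $R$ is that of Sävje, Higgins & Sekhon. Theorem 7 uses a compression argument of the kind developed for classification by Hanneke, Kontorovich, Sabato & Weiss (2021). Proposition 8 is modeled on known failures of nearest neighbor rules (Cérou & Guyader, 2006), and Lemma S6 is in the spirit of Bousquet & Elisseeff (2002).

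The results have limits. They are asymptotic, $\kappa$ vanishes very slowly, and we make no claim about performance at a given sample size. Every group satisfies $\mathcal C$, but a vanishing share of the units may fall in groups outside $\mathcal S$. We prove polynomial running time and not the linearithmic average time of the original algorithm. Finally, the confidence intervals implied by Corollary 10 need the stated form of the regressions, although consistency and the variance bound do not.

# Proofs and additional results

## S1 Conventions and cited tools

Positive constants $c$ and $C$ may change between lines, and $\tilde O$ hides powers of $\log n$. An event is *overwhelmingly likely* if its complement has probability $O(n^{-j})$ for every $j$. If $\mathbf U$ is inadmissible, put $R=\infty$. Given the covariates, $R$ has at most $n^2$ possible values, and $r$ ranges over them.

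Besides the Hoeffding and bounded-difference inequalities, we use three results.

**Dependent rounding** (Gandhi et al., 2006). Values in $[0,1]$ on the edges of a bipartite graph can be randomly rounded to $\{0,1\}$ in polynomial time with the following properties. Expectations are preserved. Every vertex sum that is an integer is preserved. Two edges sharing a vertex have non-positive covariance.

**Quadratic programming** (Kozlov et al., 1980). A convex quadratic program with rational data can be solved in polynomial time.

**Flatness theorem** (Khinchine; see Kannan & Lovász, 1988). If a convex body $K\subset\mathbb R^k$ contains no integer point, some non-zero $b\in\mathbb Z^k$ has $\max_K\langle b,\cdot\rangle-\min_K\langle b,\cdot\rangle\le C$, where $C$ depends only on $k$.

## S2 Proofs

### S2.1 The efficiency bound

For a partition $\mathcal P$ and a function $f$ with values in a separable Hilbert space, let $\bar f_P$ be the mean of $f(X_i)$ over $P$. Define
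$$D_f(\mathcal P)=\frac1n\sum_{P\in\mathcal P}\sum_{i\in P}\|f(X_i)-\bar f_P\|^2 .$$

**Lemma S1.** *If $\mathcal P$ is local and $f$ is bounded and measurable, then $D_f(\mathcal P)\to_p0$.*

*Proof.* We have $D_f=(2n)^{-1}\sum_P|P|^{-1}\sum_{i,j\in P}\|f(X_i)-f(X_j)\|^2$, which proves the claim for bounded Lipschitz $f$. Such functions are dense in $L^2$ for any Borel probability measure on a metric space. Since $D_f^{1/2}$ is a seminorm bounded by the empirical $L^2$ norm, the law of large numbers gives the general case. ∎

**Lemma S2.** *Let $\mathbf M$ be local and follow $\mathcal S$. Let $O$ be the set of units in groups with compositions in $\mathcal S$, and let $p_i$ be the share vector of the group of $i$. For every profile $v$ and every bounded measurable $y:\mathcal X\to\mathbb R^k$,*
$$\frac1n\sum_{i\in O}\langle y(X_i),p_i\rangle\to_p\mathrm E\langle y(X),e(X)\rangle,\tag{S1}$$
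$$V_v(\mathbf M)=\mathrm E\langle y(X),e(X)\rangle+\frac1n\sum_{i\in O}\big[\Phi_v(X_i,p_i)-\langle y(X_i),p_i\rangle\big]+\frac1n\sum_{i\notin O}v_{W_i}(X_i)\omega_i^2+o_p(1).\tag{S2}$$

*Proof.* Let bars denote means over a group $\mathbf m$. Then
$$\sum_{i\in\mathbf m}\langle y(X_i),p_i\rangle=\sum_{i\in\mathbf m}\bar y_{W_i},\qquad\sum_{i\in\mathbf m}\Phi_v(X_i,p_i)=\sum_{i\in\mathbf m}\bar v_{W_i}\omega_i^2 .$$
The weights are bounded on $O$. By Lemma S1, replacing the group means with $y_{W_i}(X_i)$ and $v_{W_i}(X_i)$ changes the sums over $O$ by $o_p(n)$. The law of large numbers now gives (S1). Adding and subtracting its left side gives (S2). ∎

We call the bracket in (S2) the *slack*.

*Proof of Theorem 4.* Within the simplex, $H(\mathcal S)$ is defined by finitely many inequalities $\langle y^0,p\rangle\le0$. If $e(X)$ violates one with positive probability, take $y(z)=y^0\mathbb 1\{\langle y^0,e(z)\rangle>0\}$. The left side of (S1) is then non-positive and its limit is positive, a contradiction.

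Otherwise, duality for (1) gives $y(z)$ with $\langle y(z),e(z)\rangle=\Lambda_v(z)$ and $\langle y(z),p^a\rangle\le\Phi_v(z,p^a)$ for all $a\in\mathcal S$. Restrict $y(z)$ to the span of the share vectors and take the first optimal basic solution. There are finitely many bases, so $y$ is bounded and measurable. Both sums in (S2) are then non-negative. ∎

### S2.2 Optimality and rounding

*Proof of Theorem 6.* In any matching $\mathbf M$, the ball of radius $L^{Max}(\mathbf M)$ around a unit contains that unit's group. Hence $\rho_i\le R\le\min_{\mathbf M}L^{Max}(\mathbf M)$. Each unit $i$ is within $2\rho_i$ of its seed, so cells have diameter at most $4R$. Groups are subsets of cells, which proves the distance bound.

Distinct seeds $j$ and $j'$ are more than $2\max(\rho_j,\rho_{j'})$ apart. The cell of $j$ therefore contains the ball of radius $\rho_j\ge r_j$ around $j$. Thus cells are admissible, and so are parts.

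In Step 5, $g'$ is integral, $Ag'=N$, and $|a_x(g'_a-g_a)|\le C_0$. It follows that $\pi'\ge0$ and that $(\pi',g')$ satisfies (2). In particular, $g'\ge0$. Dependent rounding assigns each unit to one composition, and it assigns exactly $a_xg'_a$ units of condition $x$ to $a$. Step 6 can thus be completed.

Step 4 is a convex quadratic program with $O(n)$ variables, and the other steps are also polynomial. ∎

**Lemma S3.** *Let $\mathcal P$ be the set of parts and $J_{\min}$ the minimum in Step 4. Given the covariates and conditions,*
$$\mathrm E[V_v(\mathbf M_{alg})+B(\mathbf M_{alg})]\le J_{\min}+C|\mathcal P|/n+CD_\varphi(\mathcal P).$$
*At most $C(\kappa n+|\mathcal P|)$ units of non-rigid parts receive compositions outside $\mathcal S$.*

*Proof.* Step 5 changes $\bar\omega_i$ by $\sum_a|a|(g'_a-g_a)/N_{W_i}=0$. In each part, $\sum_{i,a}|\pi'_{ia}-\pi_{ia}|\le C$. This bounds the change in the first term of $J$ by $C|\mathcal P|/n$. Together with (3), it also gives the count.

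Step 6 preserves expectations, so it remains to bound the variance of the imbalance. Fix a part $P$, a condition and a composition. Let $I_i$ be the rounded indicators and $\Sigma$ their covariance matrix. Their sum is constant, so the rows of $\Sigma$ sum to zero, and its off-diagonal entries are non-positive. Thus
$$\mathrm E\Big\|\sum_i(I_i-\mathrm EI_i)\varphi_i\Big\|^2=\sum_{i<j}|\Sigma_{ij}|\,\|\varphi_i-\varphi_j\|^2\le2\sum_i\Sigma_{ii}\|\varphi_i-\bar\varphi_P\|^2 .$$
There are boundedly many compositions, their weights are at most $s'$, and parts are rounded independently. The total added variance is at most $CD_\varphi(\mathcal P)$. ∎

### S2.3 Consistency

**Lemma S4.** *Let $0<\eta<1$ and $m\le\ell$. Given the covariates, with probability at least $1-n^2e^{-\ell}$, the number of cells with fewer than $m$ units is at most $\#\{i:e_1(X_i)<\eta\}+\ell\eta^{-m}$.*

*Proof.* The seed $j$ of such a cell has $\rho_j<\delta_j$, so $\rho_j=R$. These cells therefore contain disjoint balls of radius $R$.

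For each $r$, use the covariates alone to fix a largest family of disjoint balls of radius $r$ with fewer than $m$ units each. If $R=r$, all its members are admissible. Suppose the family is larger than the stated bound. Then more than $\ell\eta^{-m}$ of its balls contain only units with $e_1\ge\eta$. Independently, each of these lies wholly in $\mathbf w_1$ with probability at least $\eta^m$. Hence $\Pr(R=r)\le e^{-\ell}$. Sum over $r$. ∎

*Proof of Theorem 7.* By separability, $X_1$ almost surely lies in the support of its distribution. By positivity, every neighborhood of a support point has positive probability jointly with each condition. Since $\ell/n\to0$, we get $\max(r_1,\delta_1)\to_p0$. Members of a group share a seed, and unit $i$ is within $2\max(r_i,\delta_i)$ of it. The triangle inequality and exchangeability show that $\mathbf M_{alg}$ is local.

For fixed $m$ and $\eta$, Lemma S4 gives
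$$|\mathcal P|/n\le1/m+\Pr\{e_1(X)<\eta\}+o_p(1).$$
Thus $|\mathcal P|=o_p(n)$.

Given the covariates, any union of parts is specified by the set of seeds, one bit per cell recording whether it was cut, and one bit per part. With at most $\varepsilon n$ parts, there are at most $\exp\{c(\varepsilon)n\}$ such descriptions, where $c(\varepsilon)\to0$ as $\varepsilon\to0$. Hoeffding's inequality and a union bound give, uniformly over unions $F$ of parts,
$$\Big||F\cap\mathbf w_x|-\sum_{i\in F}e_x(X_i)\Big|=o_p(n).$$

Fix $K>s'$. Let $F$ be the union of the groups in which condition $x$ has weight above $K$. These groups are rigid parts, and $|F\cap\mathbf w_x|\le n/K$. Separating the units with $e_x\le K^{-1/2}$ from the rest yields
$$\frac1n\sum_{i\in\mathbf w_x}\omega_i\mathbb 1\{\omega_i>K\}=\frac{|F|}n\le\Pr\{e_x(X)\le K^{-1/2}\}+K^{-1/2}+o_p(1).\tag{S3}$$

Let $\bar\mu_i$ be the mean of $\mu_x$ over the group of $i$. Then
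$$\hat\theta_x-\theta_x=\frac1n\sum_{i\in\mathbf w_x}\omega_i\{Y_i-\mu_x(X_i)\}+\frac1n\sum_{i\in\mathbf w_x}\omega_i\{\mu_x(X_i)-\bar\mu_i\}.$$
Terms with $\omega_i>K$ are bounded by a constant times (S3). The rest of the first sum has conditional mean zero and variance $O(K^2/n)$. The rest of the second is at most $KD_{\mu_x}(\mathbf M_{alg})^{1/2}=o_p(1)$ in absolute value. Let $K\to\infty$. ∎

*Proof of Proposition 8.* Take a rooted tree in which every node at level $j-1$ has $b_j<\infty$ children, joined to it by edges of length $2^{-j}$. Its nodes and its ends (infinite paths from the root) form a compact space under the path metric. Let $X$ be a uniform end with probability $1/2$, and a uniform node at level $j\ge1$ with probability $2^{-j-1}$. Let $Y$ indicate that $X$ is an end. Call condition 1 treated.

Given $b_1,\dots,b_j$, choose $n_j\ge j$ so large that, with probability at least $1-1/j$, every node at levels $1,\dots,j$ holds units of both conditions. Then choose $b_{j+1}$ so large that, with the same probability, no two of the $n_j$ units lie in the same subtree rooted at level $j+1$. On these events, no control has an end among its nearest treated units.

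A full matching is a spanning collection of stars in the treated–control graph, and every edge cover contains one. Suppose a treated end is the center of a star with at least two controls. Reconnecting one control to its nearest treated unit gives a strictly cheaper edge cover, which contradicts optimality.

Each treated end therefore shares its group with exactly one control and has weight at most $2$. Along $n_j$, this gives $\hat\theta_1\le1/5+o_p(1)$, while $\theta_1\to_p1/2$. ∎

### S2.4 Efficiency

Assume $e(X)\in H(\mathcal S)$ almost surely. All propensities are then at least the smallest share $\eta>0$ occurring in $\mathcal S$. We condition on the covariates and take $n$ large. Through the proof of Theorem 9, constants depend only on $\mathcal C$ and $\mathcal S$.

Call a set *large* if it has at least $\kappa^{-12}$ units. For a set $P$ with composition $N$, define
$$Z_{ix}=\mathbb 1\{W_i=x\}\bar\omega_i-\mathbb 1\{N_x>0\}.$$
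We always have $\sum_{i\in P}Z_{ix}=0$ and $\sum_{i\in P}|Z_{ix}|\le2|P|$.

**Lemma S5.** *Let $P$ be a fixed large set. It is rigid with probability at most $Ce^{-\sqrt{|P|}}$. One can choose a plan whenever one exists, as a function of the conditions in $P$, so that $\mathrm EZ_{ix}=0$ for all $i$ and $x$, and*
$$\mathrm E\sum_{i\in P}v_{W_i}(X_i)q_i\le\sum_{i\in P}\Lambda_v(X_i)+C\kappa^2|P|,\qquad\mathrm E\Big\|\sum_{i\in P}Z_{ix}\varphi_i\Big\|^2\le C\sum_{i\in P}\|\varphi_i-\bar\varphi_P\|^2 .$$

*Proof.* **The ideal array.** Since $H(\mathcal S)$ is interior to $H(\mathcal T)$, each $e(X_i)$ is a mixture of the shares of $\mathcal T$ with all coefficients at least some $c>0$. Combine that mixture, with weight $\kappa^2$, and a minimizer of (1), with weight $1-\kappa^2$. Call the result $\lambda_{ia}$, and set
$$\pi^0_{ia}=\lambda_{ia}\,p^a_{W_i}/e_{W_i}(X_i).$$
The rows sum to one. All entries are at least $c\kappa^2$, and those with $a\notin\mathcal S$ are at most $C\kappa^2$. The associated weight is $1/e_{W_i}(X_i)$, and the associated squared weight $q_i^0$ satisfies
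$$\mathrm E\,v_{W_i}(X_i)q^0_i=\sum_a\lambda_{ia}\Phi_v(X_i,p^a)\le\Lambda_v(X_i)+C\kappa^2.\tag{S4}$$

**Making it feasible.** Put
$$M_{xa}=\sum_{i\in P\cap\mathbf w_x}\pi^0_{ia},\qquad\bar g_a=\sum_{i\in P}\frac{\lambda_{ia}}{|a|},\qquad\xi=\frac1{|P|}\max_{x,a}|M_{xa}-a_x\bar g_a| .$$
Each $M_{xa}$ is a sum of $|P|$ independent terms in $[0,1]$ and has mean $a_x\bar g_a$. Hence $\mathrm E\xi^2\le C/|P|$. The event $E=\{\xi\le\kappa^3\}$ fails with probability at most $Ce^{-2\kappa^6|P|}\le Ce^{-\sqrt{|P|}}$.

On $E$, we have $N_x=\sum_aM_{xa}\ge\eta|P|/2$, so $P$ is admissible. Set
$$g=\bar g+A^-(N-A\bar g),\qquad\pi^1_{ia}=\pi^0_{ia}+(a_xg_a-M_{xa})/N_x\quad\text{for }i\in P\cap\mathbf w_x .$$
Since $Ag=N$, this satisfies (2). Also $\pi^1=\pi^0+O(\xi)$, so (3) holds with a margin of order $\kappa^2$. This proves the bound on the probability of rigidity. Outside $E$, choose any plan if there is one.

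**Removing the bias.** Fix $x$, and let $b_i$ be the mean of $Z_{ix}$ under these preliminary choices. Then $\sum_ib_i=0$. The difference between $Z_{ix}$ and the centered variable $\mathbb 1\{W_i=x\}/e_x(X_i)-1$ is $O(\xi)$ on $E$ and $O(|P|)$ elsewhere. Thus $b_i=O(|P|^{-1/2})$.

For $i\ne j$, let $\gamma_{ij}=\Pr(E,\ W_i=W_j=x)\ge\eta^2/2$. On $E$, add to the planned weight of each $i\in P\cap\mathbf w_x$ the amount
$$\varepsilon_i=-\frac1{|P|}\sum_{j\in P\cap\mathbf w_x,\ j\ne i}\frac{b_i-b_j}{\gamma_{ij}} .$$
These amounts sum to zero and are $O(|P|^{-1/2})=O(\kappa^6)$.

To realize them, pick $a,a'\in\mathcal T$ with $p^a_x\ne p^{a'}_x$, and move $\varepsilon_i/(1/p^a_x-1/p^{a'}_x)$ from $\pi^1_{ia'}$ to $\pi^1_{ia}$. This preserves (2) and (3) and affects no other condition. Afterwards,
$$\mathrm EZ_{ix}=b_i-\frac1{|P|}\sum_{j\in P}(b_i-b_j)=0 .$$

**The two bounds.** On $E$, the final plan is $\pi^0+O(\kappa^3)$. Outside $E$, we have $\sum_iq_i\le C|P|^2$. With (S4), this gives the first bound.

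For the second, write $Z_{ix}=\mathbb 1\{W_i=x\}/e_x(X_i)-1+\zeta_i$. The estimates above give $\mathrm E\max_i\zeta_i^2\le C/|P|$. Since the $Z_{ix}$ sum to zero, we may replace $\varphi_i$ by $\psi_i=\varphi_i-\bar\varphi_P$. The independent centered terms contribute at most $C\sum_i\|\psi_i\|^2$. The $\zeta_i$ contribute at most $(C/|P|)(\sum_i\|\psi_i\|)^2\le C\sum_i\|\psi_i\|^2$. ∎

The actual parts are not fixed sets. Let $\mathcal P_r$ be the partition obtained by running Steps 2 and 3 with radii $\min(r,\delta_i)$, cutting cells without checking admissibility. It depends only on $r$ and the covariates, and its parts have fewer than $2\ell$ units.

Let $G$ be the event that every open or closed ball, and every part of every $\mathcal P_r$, is admissible whenever it has at least $\ell$ units. There are polynomially many such sets, and each fails with probability at most $Ce^{-c\ell}$. Hence $G$ is overwhelmingly likely. On $G$, we have $r_i\le\delta_i$ for all $i$, so the algorithm's partition is $\mathcal P_R$.

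For each large $P\in\mathcal P_r$, use the plan of Lemma S5 and let $T_P=(\sum_{i\in P}Z_{ix}\varphi_i)_{x\le k}$. Let $T_r$ be the sum of the $T_P$ over the large parts of $\mathcal P_r$. For fixed $r$, the summands are independent and centered, with norm at most $C\ell$.

**Lemma S6.** $\ \mathrm E\|T_R\|^2\le\max_r\mathrm E\|T_r\|^2+\tilde O(\sqrt n)$.

*Proof.* Let $R^{(i)}$ be the value of $R$ after $W_i$ is replaced by an independent copy. If $R>0$, some open ball of radius $R$ is inadmissible. On $G$, that ball has fewer than $\ell$ units, and changing a condition outside it cannot lower $R$. By exchangeability,
$$\sum_i\Pr(R^{(i)}\ne R)=2\sum_i\Pr(R^{(i)}<R)\le2\ell+1.\tag{S5}$$

Let $\mathrm E_i$ denote integration over $W_i$ alone. Put
$$\Delta_{ir}=\mathrm E[T_r\mid W_1,\dots,W_i]-\mathrm E[T_r\mid W_1,\dots,W_{i-1}].$$
Then $T_r=\sum_i\Delta_{ir}$ and $\mathrm E_i\Delta_{ir}=0$. Write $\|T_r\|^2=\Gamma_r+\sum_iQ_{ir}$, where
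$$\Gamma_r=\sum_i\langle T_r-\mathrm E_iT_r,\Delta_{ir}\rangle,\qquad Q_{ir}=\langle\mathrm E_iT_r,\Delta_{ir}\rangle .$$

Since $\mathrm E_iQ_{ir}=0$, we have $\mathrm E\Gamma_r=\mathrm E\|T_r\|^2$. The $i$th term of $\Gamma_r$ depends only on the conditions in the part containing $i$. So $\Gamma_r$ is a sum over parts of independent terms of size $O(\ell^3)$. Hoeffding's inequality and a union bound over $r$ give
$$\mathrm E\Gamma_R\le\max_r\mathrm E\|T_r\|^2+\tilde O(\sqrt n).$$

Because $R^{(i)}$ does not involve $W_i$, we have $\mathrm EQ_{iR^{(i)}}=0$. The bounded-difference inequality makes $\max_r\|T_r\|=\tilde O(\sqrt n)$ overwhelmingly likely. On that event, $\max_{i,r}|Q_{ir}|=\tilde O(\sqrt n)$, and this maximum is always polynomially bounded. By (S5),
$$\sum_i\mathrm EQ_{iR}=\sum_i\mathrm E\big[(Q_{iR}-Q_{iR^{(i)}})\mathbb 1\{R\ne R^{(i)}\}\big]=\tilde O(\sqrt n).\qquad∎$$

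*Proof of Theorem 9.* Locality follows from Theorem 7.

Since $\kappa^{-12}=O(\sqrt{\log n})$, Lemma S4 makes it overwhelmingly likely that only $n^{o(1)}$ units lie in parts that are not large. In particular, $|\mathcal P|\le\kappa^{12}n+n^{o(1)}$.

For fixed $r$, Lemma S5 shows that the sum of $|P|^2$ over the large rigid parts of $\mathcal P_r$ has mean $O(\kappa^{12}n)$. Hoeffding's inequality and a union bound over $r$ then give
$$\sum_{P\in\mathcal P\text{ rigid}}|P|^2=o_p(n).\tag{S6}$$
Together with Lemma S3, this shows that $\mathbf M_{alg}$ follows $\mathcal S$.

On $G$, evaluate $J$ at the plans of Lemma S5 on the large parts and at arbitrary plans on the other non-rigid parts. Lemma S5, Hoeffding's inequality and a union bound over $r$ control the first term of $J$. Lemmas S5 and S6 control the second. The parts that are not large add $n^{o(1)}$ to the sums inside either term. On the exceptional events, we use $V_v+B\le5kn$.

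Applying Lemma S3 and averaging over the covariates gives
$$\mathrm E[V_v(\mathbf M_{alg})+B(\mathbf M_{alg})]\le V_v^{\mathcal S}+C\,\mathrm E\max_rD_\varphi(\mathcal P_r)+C\kappa^2.\tag{S7}$$
Since $D_\varphi\le1$, this proves the uniform bound for large $n$. The inequality $B\le4kn$ covers the remaining $n$.

In every $\mathcal P_r$, unit $i$ is within $2\delta_i$ of its seed. The partition attaining the maximum in (S7) is therefore local. By Lemma S1 and bounded convergence, the right side of (S7) tends to $V_v^{\mathcal S}$.

Theorem 4 gives $\mathrm E(V_v^{\mathcal S}-V_v(\mathbf M_{alg}))_+\to0$. Combined with (S7), this shows that
$$\mathrm E(V_v(\mathbf M_{alg})-V_v^{\mathcal S})_++\mathrm EB(\mathbf M_{alg})\to0.\qquad∎$$

*Proof of Corollary 10.* (a) Every affine function on the simplex has the form $\langle y,p\rangle$. In (S2), take the tangent to $\Phi_u(z,\cdot)$ at $e(z)$. The leading term is $V_u^*$, and the slack is $\sum_xu_x(p_x-e_x)^2/(p_xe_x^2)$. Both sums in (S2) are at most $\|u\|_\infty$ times their values for the profile $1$. Theorem 9 gives the inequality.

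For $k=2$, take instead the chord through two adjacent shares of $\mathcal S$ that enclose $e(z)$, or a constant if there is only one share. By convexity, the slack is non-negative and the leading term is $V_u^{\mathcal S}$. The slack is bounded and vanishes at the two chosen shares. For the profile $1$, strict convexity bounds it away from zero at all other shares. The sums in (S2) for $u$ are thus at most a constant times those for $1$, which are $o_p(1)$ by Theorem 9.

(b) The weights of each condition sum to $n$. The conditional bias of $\sqrt n\,\hat\theta_x$ is therefore at most $\|\beta_x\|B(\mathbf M_{alg})^{1/2}=o_p(1)$ in absolute value, and $V_u(\mathbf M_{alg})$ is bounded away from zero. On $G$, the noise is a sum of conditionally independent centered terms of size $O(\ell/\sqrt n)$. Lindeberg's theorem gives the limit.

On $G$, the conditional variance of $\hat V$ is $O(\ell^4/n)$. Its conditional mean exceeds $V_u(\mathbf M_{alg})$ by a non-negative amount no larger than
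$$\frac2n\sum_x\alpha_x^2\sum_{i\in\mathbf w_x}\omega_i^2\{\mu_x(X_i)-\bar\mu_i\}^2 ,$$
with $\bar\mu_i$ as in the proof of Theorem 7. Rigid parts contribute $o_p(1)$ by (S6). Elsewhere $\omega_i\le s'$, and Lemma S1 applies. ∎

### S2.5 The cost of small groups

*Proof of Theorem 11.* Let $\eta$ be a positive lower bound on the propensities, and take $s$ large. By the *loss* at $z$ we mean the minimum of (4) over mixtures from $\mathcal S_s$.

**Upper bound.** Fix $e=e(z)$ and $0<h\le\eta/5$. Let $\Pi=\{y\in\mathbb R^k:\sum_xy_x=0\}$ and
$$K=\{\beta e+y:\ |\beta|\le s/4,\ y\in\Pi,\ \|y\|\le hs/8\}.$$

Suppose every translate of $K$ contains an integer point. For a unit vector $u\in\Pi$, pick an integer point $a\in(s/2)(e+hu)+K$. Then $s/4\le|a|\le3s/4$, and $p^a-e=(shu/2+y)/|a|$ for some $y$ with $\|y\|\le hs/8$. Hence
$$\|p^a-e\|\le5h/2,\qquad\langle p^a-e,u\rangle>0 .$$
In particular, $p^a_x\ge\eta/2$, so $a\in\mathcal S_s$. Since $u$ was arbitrary, no hyperplane separates $e$ from these share vectors. So $e$ is a mixture of them, and (4) bounds the loss by $Ch^2$.

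Otherwise, the flatness theorem gives a non-zero $b\in\mathbb Z^k$ with
$$|\langle b,e\rangle|\le C/s,\qquad\|b^0\|\le C/(hs),$$
where $b^0$ is the projection of $b$ on $\Pi$. The mean entry of $b$ is $\langle b,e\rangle-\langle b^0,e\rangle$. Since $\|b\|\ge1$ and $s$ is large, it follows that $\|b\|\le C\|b^0\|\le C/(hs)$. This is impossible when $h>C/s$, which proves the $O(s^{-2})$ bound.

With a bounded density, the slab $|\langle b,e(X)\rangle|\le C/s$ has probability at most $C/(s\|b\|)$ for each such $b$. Summing over $0<\|b\|\le C/(hs)$ gives
$$\Pr(\text{loss}>Ch^2)\le Cs^{-k}h^{1-k}.$$
With $h_0=s^{-k/(k-1)}$, the expected loss is at most
$$Ch_0^2+Cs^{-k}\int_{h_0}^{C/s}h^{2-k}\,dh ,$$
which has the three stated orders.

**Lower bound.** Let $\Delta$ be the distance from $e(X)$ to the nearest share vector of $\mathcal S_s$. By (4), the loss is at least $c\Delta^2$.

There are at most $s^k$ share vectors, and the density is bounded. Thus $\Pr(\Delta>ch_0)\ge1/2$ for small $c$. This settles $k\ge4$.

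Now let $\Omega$ be a ball in the simplex on which the density is bounded below, and let $\Omega'$ be the concentric ball of half the radius. Consider integer vectors $b$ for which $\langle b,\cdot\rangle$ takes both signs on $\Omega'$, and put
$$F_b=\{e\in\Omega:\ 1/(4s)\le\langle b,e\rangle\le3/(4s)\}.$$
Such a $b$ is a non-constant integer vector, so $\|b^0\|\ge c$. The strip $F_b$ therefore passes within $C/s$ of $\Omega'$ and has volume at least $c/(s\|b\|)$.

For $a\in\mathcal S_s$, the number $\langle b,p^a\rangle$ is an integer divided by $|a|$. It is thus non-positive or at least $1/s$. Consequently, $\Delta\ge1/(4s\|b\|)$ on $F_b$. A single fixed $b$ gives $\mathrm E\Delta^2\ge cs^{-3}$, which settles $k=2$.

Let $k=3$. The sign condition defines an open cone, and primitive vectors have positive density in it. For $H$ above some constant $H_0$, there are thus at least $cH^3$ pairwise non-proportional choices of $b$ with $\|b\|\le H$.

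Take two of them, $b$ and $b'$. If $b$, $b'$ and $\mathbf 1=(1,1,1)$ are linearly independent, their determinant is a non-zero integer, so $F_b\cap F_{b'}$ has area at most $Cs^{-2}$. Otherwise, Cramer's rule gives $\mathbf 1=\beta b+\beta'b'$ with $|\beta|,|\beta'|\le2H$. A point $e$ in both strips would then satisfy $1=\langle\mathbf 1,e\rangle\le3H/s$, so the strips are disjoint when $H<s/3$.

For $H_0\le H\le s^{1/5}$, Bonferroni's inequality now gives
$$\Pr\Big(\Delta\ge\frac1{4sH}\Big)\ge\frac{cH^2}s-\frac{CH^6}{s^2}\ge\frac{cH^2}{2s}.$$
Equivalently, $\Pr(\Delta\ge h)\ge cs^{-3}h^{-2}$ for $s^{-6/5}/4\le h\le1/(4sH_0)$. Integrating $2h\Pr(\Delta\ge h)$ over this range gives $\mathrm E\Delta^2\ge cs^{-3}\log s$. ∎
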